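\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]

\begin{document}

\title{Stochastic expansions of the residual empirical distribution function in autoregression without smoothness assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}

A stationary AR($p$) process with unknown mean is observed with additive outliers of arbitrary law and intensity $\gamma n^{-1/2}$. The innovations have mean zero, finite positive variance and an unknown distribution function (d.f.) $G$. Tests of fit for $G$ rest on an expansion of the residual empirical d.f. around the empirical d.f. of the innovations. The known expansions in this model require a smooth density. For least squares residuals the expansion is false already for exponential innovations.

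We show that no smoothness is needed once the estimator of the coefficients is corrected by two tests of independence. If the last coefficient is nonzero, the expansion holds for every such $G$, including singular and discrete ones, with remainder $O_P(n^{-3/4}\ln^4n)$ in the supremum norm. The estimator of the mean enters only as a shift of the argument. The bound depends on $G$ only through two moments, and it does not depend on the law of the outliers. No estimator improves the exponent $3/4$ uniformly, even for normal innovations. For $p=1$, uniformity in $G$ is impossible if the coefficient may approach zero.

Two further results have remainder $o_P(n^{-1/2})$. For each fixed symmetric $G$, symmetrization about a suitable center removes the shift. In linear regression with an integrable nondegenerate i.i.d. design, the expansion holds, up to a shift, for each fixed error law.

\section{Statement of the problem and results}

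Let $\{v_t\}$ be the stationary solution of
\begin{equation}\label{model}
v_t=\beta_1v_{t-1}+\dots+\beta_pv_{t-p}+\nu+\e_t,\qquad t\in\mathbb Z .
\end{equation}
The innovations $\e_t$ are i.i.d. with unknown d.f. $G$, $\E\e_1=0$ and $0<\E\e_1^2<\infty$. The parameters $\beta=(\beta_1,\dots,\beta_p)^T$ and $\nu$ are unknown, and the roots of $z^p-\beta_1z^{p-1}-\dots-\beta_p$ lie inside the unit circle. For $b\in\R^p$ put $\delta(b)=1-b_1-\dots-b_p$. Then $v_t=\mu+u_t$, where $\mu=\nu/\delta(\beta)$ and $\E u_t=0$.

We use the contamination scheme of Boldin \cite{B21}, which goes back to \cite{MY}. The data are
\begin{equation}\label{data}
y_t=v_t+z_t\xi_t,\qquad t=1-p,\dots,n .
\end{equation}
Here the $z_t$ are i.i.d. Bernoulli variables with mean $\gamma_n=\min(1,\gamma n^{-1/2})$, the $\xi_t$ are i.i.d. with law $\Pi$, and the sequences $\{\e_t\}$, $\{z_t\}$, $\{\xi_t\}$ are independent. Neither $\gamma\ge0$ nor $\Pi$ is known.

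Write $Y_t=(y_{t-1},\dots,y_{t-p})^T$, $e_t(b)=y_t-b^TY_t$ and
$$
F_n(x,b)=n^{-1}\sum_{t=1}^nI(e_t(b)\le x),\qquad G_n(x)=n^{-1}\sum_{t=1}^nI(\e_t\le x).
$$
Estimators $\hat\beta_n$ and $\hat\mu_n$ give the residual empirical d.f.
$$
\hat G_n(x)=F_n\bigl(x+\delta(\hat\beta_n)\hat\mu_n,\hat\beta_n\bigr).
$$
Put
$$
s_n=\delta(\hat\beta_n)(\hat\mu_n-\mu),\qquad
\Delta(x,\Pi,b)=\sum_{j=0}^p[\E G(x+b_j\xi_1)-G(x)],\quad b_0=-1 .
$$
Suppose that $G$ has a density $g$ with bounded derivative and that both estimators are $n^{1/2}$-consistent. It is proved in \cite{B21} that then, for each $x$,
\begin{equation}\label{old}
\hat G_n(x)=G_n(x)+g(x)s_n+\gamma_n\Delta(x,\Pi,\beta)+o_P(n^{-1/2}).
\end{equation}
That paper also treats the local alternatives
\begin{equation}\label{mix}
G=(1-n^{-1/2})G_0+n^{-1/2}H
\end{equation}
with equally smooth $G_0$ and $H$.

The purpose of such expansions is to transfer inference based on $G_n$ to the residuals. But the Kolmogorov confidence band around $G_n$ is valid for every $G$, whereas \eqref{old} assumes regularity of the very function under study. Our problem is to find out whether the residuals can replace the innovations for every $G$.

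The usual estimators of $\beta$ will not do, see Theorem \ref{lower}(a). We therefore correct them. Let $L=\ln n$, and let $P_n$ denote frequency among $t=1,\dots,n$. Half-spaces may be open or closed. The first statistic is
$$
T_n(b)=\sup_{x,B}\bigl|P_n(e(b)\le x,\,Y\in B)-P_n(e(b)\le x)P_n(Y\in B)\bigr|,
$$
where $B$ runs over the half-spaces of $\R^p$.

The second statistic compares two candidates $b$ and $b'$. If the residuals at $b$ are independent of the regressors, then the law of the residuals at $b'$ is a convolution, and this can be checked. Let $\mathcal T$ be the set of $t\in\{1,\dots,n\}$ with $Y_t\in[-L,L]^p$, let $N$ be its size, and put
\begin{multline*}
D_n(b,b')=\sup_x\Bigl|N^{-1}\sum_{t\in\mathcal T}I(e_t(b')\le x)\\
-N^{-2}\sum_{t,s\in\mathcal T}I\bigl(e_t(b)-(b'-b)^TY_s\le x\bigr)\Bigr|
\end{multline*}
(with $D_n=0$ if $N=0$). Define
\begin{align*}
\B_n^0&=\{b:\ T_n(b)\le L^2n^{-1/2}\},\\
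\B_n&=\{b\in\B_n^0:\ D_n(b,b')\le L^3n^{-3/4}\text{ for all }b'\in\B_n^0\}.
\end{align*}

Let $\tilde\beta_n$ be any preliminary estimator. If $\tilde\beta_n\in\B_n$ or $\B_n=\varnothing$, put $\hat\beta_n=\tilde\beta_n$. Otherwise take $\hat\beta_n\in\B_n$ with
$$
|\hat\beta_n-\tilde\beta_n|\le\operatorname{dist}(\tilde\beta_n,\B_n)+1/n .
$$
These conditions are semialgebraic, so the choice can be made measurable. The same applies to the other estimators below. From now on $\hat G_n$ is built from this $\hat\beta_n$.

\medskip
{\bf Condition (M).} For a number $M\ge2$, the characteristic roots have modulus at most $1-1/M$, and
$$
|\beta_p|\ge1/M,\qquad|\mu|\le M,\qquad\gamma\le M,\qquad\E\e_1^2\le M,\qquad\E|\e_1|\ge1/M .
$$

Every fixed model \eqref{model}--\eqref{data} with $\beta_p\ne0$ satisfies this condition for some $M$. The estimator does not use $M$. All parameters, including $G$ and $\Pi$, may depend on $n$ in the following theorem, which is our main result.

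\begin{Th}\label{main}
Let Condition (M) hold. There is a constant $C=C(p,M)$ such that for all $n\ge2$, all $\Pi$ and all estimators $\tilde\beta_n$, $\hat\mu_n$, with probability at least $1-C/n$,
\begin{equation}\label{new}
\sup_x\bigl|\hat G_n(x-s_n)-G_n(x)-\gamma_n\Delta(x,\Pi,\hat\beta_n)\bigr|\le Cn^{-3/4}\ln^4n
\end{equation}
and $|\hat\beta_n-\beta|\le2|\tilde\beta_n-\beta|+1/n$.

If in addition $G'$ and $G''$ exist and are bounded uniformly in $n$, and $\tilde\beta_n$ is $n^{1/2}$-consistent, then $\Prob(\hat\beta_n=\tilde\beta_n)\to1$.
\end{Th}

Thus the correction preserves $n^{1/2}$-consistency, and in the smooth case it is asymptotically inactive. In that case $G_n(x+s_n)=G_n(x)+g(x)s_n+o_P(n^{-1/2})$ when $s_n=O_P(n^{-1/2})$, and \eqref{new} turns into \eqref{old}.

\begin{Corollary}\label{cor}
(a) For each fixed $\Pi$,
$$
\sup_x\bigl|n^{1/2}[\hat G_n(x-s_n)-G_n(x)]-\gamma\Delta(x,\Pi,\beta)\bigr|\to0
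$$
in probability, uniformly over Condition (M). For $\beta_p\ne0$ this covers the mixtures \eqref{mix} with arbitrary $G_0$ and $H$ of mean zero and finite positive variance.

(b) Let Condition (M) hold, let $\mu$ be known and $\hat\mu_n=\mu$. If $G$ is continuous and $\mathcal K$ is Kolmogorov's d.f., then for all $\Pi$
$$
\sup_z\Bigl|\Prob\bigl(n^{1/2}\sup_x|\hat G_n(x)-G(x)|\le z\bigr)-\mathcal K(z)\Bigr|\le C(p,M)\,(\gamma+n^{-1/4}\ln^4n).
$$
\end{Corollary}

For smooth symmetric $G$, the effect of the unknown mean is eliminated in \cite{B21} by symmetrization. This too is possible without smoothness, if the center is chosen properly. Let $\hat F$ be the empirical measure of the $e_t(\hat\beta_n)$. Let $\hat Q(h)$ be the largest $\hat F$-mass of a closed interval of length $h$, with $\hat Q(\infty)=1$. Let $\hat\nu_n$ minimize
\begin{equation}\label{center}
R_n(a)=\sup_J\frac{|\hat F(a+J)-\hat F(a-J)|}{(\hat Q(|J|)+n^{-1/2})^{1/4}},\qquad a\in\R,
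\end{equation}
where $J$ runs over all intervals and $|J|$ is the length. The minimum exists because $R_n$ takes finitely many values. Put
$$
\hat S_n(x)=\frac{F_n(\hat\nu_n+x,\hat\beta_n)+1-F_n(\hat\nu_n-x,\hat\beta_n)}2,\qquad
S_n(x)=\frac{G_n(x)+1-G_n(-x)}2 .
$$
Let $\Delta_0(x,\Pi)$ be $\Delta(x,\Pi,\beta)$ with $G_0$ in place of $G$, and let $\Delta_S(x,\Pi)=[\Delta_0(x,\Pi)-\Delta_0(-x,\Pi)]/2$.

\begin{Th}\label{sym}
Fix $\beta$ with $\beta_p\ne0$, and fix $\mu$, $\Pi$ and $\Gamma<\infty$. Let $G$ be given by \eqref{mix} with fixed $G_0$ and $H$. Here $G_0$ is any law symmetric about zero with finite positive variance. Either $H=G_0$, or $H$ has mean zero, finite variance and a bounded density. Then
$$
\sup_x\bigl|n^{1/2}[\hat S_n(x)-S_n(x)]-\gamma\Delta_S(x,\Pi)\bigr|\to0
$$
in probability, uniformly in $\gamma\le\Gamma$.
\end{Th}

The lemma behind Theorem \ref{sym} also settles the question for linear regression, where the errors need no moments.

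\begin{Th}\label{reg}
Suppose that one observes i.i.d. pairs $(X_t,y_t)$ with $y_t=\beta^TX_t+\e_t$. Let $\e_t$ be independent of $X_t$ and have an arbitrary fixed d.f. $G$. Let the law of $X_1$ be fixed and not concentrated on an affine hyperplane, with $\E|X_1|<\infty$. Define $F_n$ from $e_t(b)=y_t-b^TX_t$. There is an estimator $\beta_n^*$, using neither $G$ nor the law of $X_1$, such that $n^{1/2}(\beta_n^*-\beta)=O_P(1)$ and
$$
\sup_x\bigl|F_n\bigl(x-(\beta_n^*-\beta)^T\E X_1,\ \beta_n^*\bigr)-G_n(x)\bigr|=o_P(n^{-1/2}).
$$
\end{Th}

The last theorem shows that in Theorem \ref{main} one can neither omit the correction, nor raise the exponent, nor drop the lower bound on $|\beta_p|$. We write $\|\cdot\|$ for the supremum norm.

\begin{Th}\label{lower}
Consider the model \eqref{model}--\eqref{data} with $\gamma=0$ and known $\mu=0$.

(a) Fix $\beta$ with $\beta_p\neq0$ and fix $G$. Let $G(x_0-)=0$ and $G(x_0+h)\ge c_Gh^a$ for $0<h\le1$, where $c_G>0$ and $0\le a\le1$. Let $n^{1/2}(\tilde\beta_n-\beta)$ have a limit law with no atom at zero, as it does for least squares. Then $n^{a/2}\|F_n(\cdot,\tilde\beta_n)-G_n\|$ is bounded away from zero in probability.

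(b) Let $G$ be standard normal. There are no estimators $G_n^*$ for which $n^{3/4}\|G_n^*-G_n\|\to0$ in probability uniformly over a nonempty open set of stationary $\beta$.

(c) Let $p=1$. There are no estimators $G_n^*$ for which $n^{1/2}\|G_n^*-G_n\|\to0$ in probability uniformly over $0\le\beta\le1/2$ and all symmetric $G$ concentrated on $1/2\le|x|\le2$.
\end{Th}

{\bf Remark 1.1.}
The idea of Theorem \ref{main} is as follows. An error $d$ in the coefficients convolves $G$ with a centered law of width $|d|$. This does harm only if $G$ is rough on the scale $|d|$. But then $D_n$ detects the error, and it does so with precision about $n^{-3/4}$, because it involves only events of probability about $n^{-1/2}$. Detection could fail if $G$ oscillated with a period matching a lattice that carries the regressors. This happens in Theorem \ref{lower}(c). For $\beta_p\ne0$ the autoregression itself excludes lattices: the regressors satisfy Cram\'er's condition whatever $G$ is.

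{\bf Remark 1.2.}
For autoregression without outliers, the equivalence of $\hat G_n$ and $G_n$ is due to Boldin \cite{B82}, and its form with a shifted argument to \cite{B83}. Both assume bounded $G''$. The general theory in Koul \cite{K} assumes a uniformly continuous density, and the confidence bands of \cite{WLCY} assume a H\"older continuous one. Outliers are treated in \cite{BP,B19,B21}, again for bounded $G''$.

The closest result for irregular errors that we know is that of Drees, Neumeyer and Selk \cite{DNS}. In regression with one-sided errors, they use the fast rates available at the endpoint of the support to obtain the equivalence, under conditions on the error law. We know of no earlier expansion valid for all error laws. Adaptation to irregular densities has also been studied for the accuracy of location estimators, under shape restrictions \cite{CV,WG}.

{\bf Remark 1.3.}
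Several tools are borrowed. Estimation by distance from independence goes back to Manski \cite{Ma}. Choosing a center by comparing reflected intervals, as in \eqref{center}, is the approach of \cite{CV}, with a different normalization. Lemma \ref{design} uses the two-point decomposition familiar from the Kolmogorov--Rogozin inequality. The division of Fourier transforms in Lemma \ref{analytic} is a method of approximation theory, see \cite{Sh}. We have not optimized the power of the logarithm, and we do not study the computation of the estimators.

\section{Proof of Theorem \ref{main}}

In this section $c,C,c_i,C_i$ and the constants in $O(\cdot)$ are positive and depend only on $p$ and $M$. We may assume that $n\ge n_0(p,M)$, since $C$ can be enlarged. In expectations, $b$ is held fixed. Put
$$
d=b-\beta,\qquad q=L^2n^{-1/2},\qquad r_n=L^4n^{-3/4},\qquad Q(h)=\sup_x[G(x+h)-G(x)].
$$
The function $Q$ is monotone and subadditive on $[0,\infty)$, and $Q(0)=0$. Hence $Q(rh)\le(1+r)Q(h)$ for $r\ge0$.

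Let $w_t=z_t\xi_t$, $W_t=(w_{t-1},\dots,w_{t-p})^T$ and $U_t=(u_{t-1},\dots,u_{t-p})^T$. Then
\begin{equation}\label{res}
e_t(b)-\delta(b)\mu=\e_t-d^TU_t+\alpha_t(b),\qquad\alpha_t(b)=w_t-b^TW_t .
\end{equation}
Regard $P_n$ as the empirical measure of the vectors $V_t=(\e_t,w_t,W_t,U_t)$, and let $P$ be their law. Let $\mathcal A$ consist of the Boolean combinations of at most $2p+2$ half-spaces of $\R^{2p+2}$.

We shall establish three assertions.

(I) On an event $\Omega_n$ of probability at least $1-C/n$,
\begin{equation}\label{dev}
|P_n(A)-P(A)|\le C\bigl(L\sqrt{P(A)/n}+L^2/n\bigr)\qquad\text{for all }A\in\mathcal A .
\end{equation}

(II) On $\Omega_n$ we have $\beta\in\B_n^0$, and $Q(|d|)\le Cq$ for all $b\in\B_n^0$.

(III) On $\Omega_n$ we have $\beta\in\B_n$, and $\|\E G(\cdot+d^TU_1)-G\|\le Cr_n$ for all $b\in\B_n$.

\medskip
Let us first deduce \eqref{new} from them. We work on $\Omega_n$ and take $b\in\B_n$. By (II), the symmetric difference of $\{\e_1-d^TU_1+\alpha_1(b)\le x\}$ and $\{\e_1\le x\}$ has probability at most
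$$
(p+1)\gamma_n+\E Q(|d||U_1|)\le Cq .
$$
Apply \eqref{dev} to its two parts and use \eqref{res}. Uniformly in $x$,
$$
F_n(x+\delta(b)\mu,b)-G_n(x)=\E G(x-\alpha_1(b)+d^TU_1)-G(x)+O(L^2n^{-3/4}).
$$
Since $\alpha_1(b)$ is independent of $U_1$, assertion (III) allows us to delete $d^TU_1$ at the cost $O(r_n)$. Conditioning on $z_{1-p},\dots,z_1$ gives
$$
\E G(x-\alpha_1(b))-G(x)=\gamma_n\Delta(x,\Pi,b)+O(\gamma_n^2).
$$
As $\beta\in\B_n$, we have $\hat\beta_n\in\B_n$ and $|\hat\beta_n-\tilde\beta_n|\le|\beta-\tilde\beta_n|+1/n$. Also $\hat G_n(x-s_n)=F_n(x+\delta(\hat\beta_n)\mu,\hat\beta_n)$. The first part of the theorem follows.

We now prove (I)--(III), beginning with the regularity of the regressors.

\begin{Lemma}\label{design}
Let $|\theta|=1$ and $Z=\theta^TU_1$. Then

(a) $\Prob(Z\in J)\le C|J|^c$ for every interval $J$;

(b) for each $s_0>0$ there is $c'=c'(s_0,p,M)>0$ such that $|\E e^{isZ}|\le1-c'$ for $|s|\ge s_0$.
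\end{Lemma}

\begin{proof}
Let $\Psi$ be the companion matrix of $\beta$, and let $\iota=(1,0,\dots,0)^T$. Then
\begin{equation}\label{series}
U_t=\sum_{j\ge0}\Psi^j\iota\,\e_{t-1-j},\qquad Z=\sum_{j\ge0}a_j\e_{-j},\quad a_j=\theta^T\Psi^j\iota .
\end{equation}
The admissible $\beta$ form a compact set, so $|\Psi^j|\le Ce^{-cj}$. Since $|\det\Psi|=|\beta_p|\ge1/M$, also $|\Psi^{-1}|\le C$. The matrix $(\iota,\Psi\iota,\dots,\Psi^{p-1}\iota)$ is triangular with unit diagonal and bounded entries. Hence $N_j=\max_{0\le i<p}|a_{j+i}|$ is comparable to $|\theta^T\Psi^j|$, and so $N_0\ge c$, $N_{j+1}\ge cN_j$ and $N_j\to0$. Considering the first $j$ with $N_j\le r$, we see that
\begin{equation}\label{scales}
\text{for each }r\in(0,1]\text{ there is }j\text{ with }c_0r\le|a_j|\le r .
\end{equation}

Let $\e',\e''$ be independent with d.f. $G$. Then $\E|\e'-\e''|\ge1/M$ and $\E(\e'-\e'')^2\le2M$. The Paley--Zygmund and Chebyshev inequalities give
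$$
\Prob(c_1\le|\e'-\e''|\le C_1)\ge c_2 .
$$
Thus the characteristic function $\varphi$ of $G$ satisfies $|\varphi(s)|^2\le1-cs^2$ for $|s|\le1/C_1$. Now $|\E e^{isZ}|\le|\varphi(a_js)|$ for every $j$, and \eqref{scales} with $r=\min(1,1/(C_1|s|))$ proves (b).

For (a), fix a small $\lambda<c_0$. Choose indices $j_1,\dots,j_m$ with $c_0\lambda^k\le|a_{j_k}|\le\lambda^k$; they are distinct. Realize $\e_{-j_k}$ as
$$
\min(\e_k',\e_k'')+\sigma_k|\e_k'-\e_k''|,
$$
where $\e_k',\e_k''$ have d.f. $G$, $\sigma_k$ is uniform on $\{0,1\}$, and all these variables are independent. Call $k$ good if $c_1\le|\e_k'-\e_k''|\le C_1$, and condition on everything except the $\sigma_k$ with good $k$. Two choices of these that first differ at $k$ give values of $Z$ at distance at least
$$
c_0c_1\lambda^k-C_1\lambda^{k+1}/(1-\lambda)>\lambda^{m+1},
$$
provided $\lambda=\lambda(p,M)$ is small enough. So at most one choice puts $Z$ into a given interval of length $\lambda^{m+1}$. The probability of this interval is therefore at most $\E2^{-\#\{\text{good }k\}}\le(1-c_2/2)^m$. This gives (a).
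\end{proof}

\begin{Lemma}
Assertion (I) holds.
\end{Lemma}

\begin{proof}
We use the relative deviation inequality of Vapnik and Chervonenkis, see \cite[Theorem 5.1]{BBL}, in the following form. Consider $k$ i.i.d. observations and a class of sets of VC dimension $v$. With probability at least $1-\epsilon$, the frequency of each set of the class differs from its probability $\pi$ by at most an absolute constant times $\sqrt{\pi\ell/k}+\ell/k$, where $\ell=v\ln(2k+1)+\ln(8/\epsilon)$. The VC dimension of $\mathcal A$ is finite and depends only on $p$.

For general $G$ the sequence $\{V_t\}$ need not be strongly mixing, so we approximate it. By Lemma \ref{design}(a) there is $\tau=n^{-C}$ such that $\Prob(\theta^TU_1\in J)\le1/n$ whenever $|\theta|=1$ and $|J|\le4\tau$. Let $U_t'$ be the sum of the first $m$ terms in \eqref{series}. By Chebyshev's inequality we can choose $p\le m\le CL$ so that $\Prob(|U_t-U_t'|>\tau)\le n^{-2}$.

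The vectors $V_t'=(\e_t,w_t,W_t,U_t')$ are i.i.d. along each residue class modulo $m+1$. Apply the quoted inequality to each class with $\epsilon=n^{-2}$, and add the results using the Cauchy--Schwarz inequality. Since $(m+1)\ell\le CL^2$, this proves the analogue of \eqref{dev} for $\{V_t'\}$ with probability at least $1-C/n$. Let $\Omega_n$ be the event on which this holds and $|U_t-U_t'|\le\tau$ for $t=1,\dots,n$.

Each half-space has the form $\{l(\e,w,W)+\theta^TU\le s\}$, or the same with strict inequality, where $l$ is linear and $|\theta|\in\{0,1\}$. If $\theta=0$, it does not separate $V_t$ from $V_t'$. If $|\theta|=1$ and $|U_t-U_t'|\le\tau$, it separates them only when $V_t'$ lies in the slab $\{|l+\theta^TU-s|\le\tau\}$. As $U_t$ is independent of $(\e_t,w_t,W_t)$, the vector $V_t'$ falls into this slab with probability at most $2/n$. The slab belongs to $\mathcal A$, so on $\Omega_n$ its frequency is at most $CL^2/n$. Consequently, passing from $V_t'$ to $V_t$ changes the probability and the frequency of any $A\in\mathcal A$ by $O(L^2/n)$.
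\end{proof}

\begin{Lemma}
Assertion (II) holds.
\end{Lemma}

\begin{proof}
Put
$$
T(b)=\sup_{x,B}\bigl|\Prob(\e_1\le x+d^TU_1,\,U_1\in B)-\Prob(\e_1\le x+d^TU_1)\Prob(U_1\in B)\bigr|.
$$
Since $\Prob((w_1,W_1)\ne0)\le(p+1)\gamma_n$, relations \eqref{res} and \eqref{dev} give
\begin{equation}\label{TT}
\sup_b|T_n(b)-T(b)|\le CLn^{-1/2}\le q\quad\text{on }\Omega_n .
\end{equation}
Now $T(\beta)=0$, so $\beta\in\B_n^0$.

Let $b\in\B_n^0$ and $d\ne0$. Then $T(b)\le2q$. Let $a$ be a median of $Z=d^TU_1/|d|$. By Lemma \ref{design}(a), for some $c$ both events $\{Z\le a\}$ and $\{Z>a+c\}$ have probability at least $1/4$. Hence, for all $x$,
\begin{multline*}
G(x+|d|(a+c))-G(x+|d|a)\\
\le\Prob(\e_1\le x+|d|Z\mid Z>a+c)-\Prob(\e_1\le x+|d|Z\mid Z\le a)\le16q .
\end{multline*}
So $Q(c|d|)\le16q$, and $Q(|d|)\le Cq$.
\end{proof}

The next lemma says that a d.f. which is almost invariant under one symmetric nonlattice convolution is almost smooth.

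\begin{Lemma}\label{analytic}
Let $Z$ have a characteristic function $\sigma\ge0$ with $1-\sigma(s)\ge c_*\min(1,s^2)$, where $0<c_*<1$. Let $\E|Z|^3\le R$, $R\ge1$. If $F$ is a d.f., $0<\eta\le1/2$ and $\|\E F(\cdot+Z)-F\|\le\eta$, then $F=F_1+F_2$, where $F_2$ is smooth and
$$
\|F_1\|\le C_*\eta\ln(1/\eta),\qquad\|F_2''\|\le C_*R\eta .
$$
The constant $C_*$ depends only on $c_*$.
\end{Lemma}

\begin{proof}
Let $P_Z$ be the law of $Z$. It is symmetric, so $\|F-F*P_Z\|\le\eta$. Fix a smooth even function $\chi$ with values in $[0,1]$, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. Let $k$ be the Schwartz function with Fourier transform $\chi$. Put $F_2=F*k$ and $F_1=F-F_2$.

The function $f(s)=(1-\sigma(s))/s^2$ equals $\E Z^2\omega(sZ)$, where $\omega(u)=(1-\cos u)/u^2$ is bounded and has a bounded derivative. So $|f'|\le C_*R$, and $f\ge c_*/4$ on $[-2,2]$. Let $j$ have Fourier transform $\chi/f$. By the Cauchy--Schwarz inequality and Plancherel's identity,
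$$
\|j\|_{L^1}\le C_*\bigl(\|\chi/f\|_{L^2}+\|(\chi/f)'\|_{L^2}\bigr)\le C_*R .
$$
The identity $s^2\chi=(\chi/f)(1-\sigma)$ means that $-k''=j-j*P_Z$. Therefore $F_2''=-j*(F-F*P_Z)$, and the bound for $F_2''$ follows.

Let $m=\lceil2c_*^{-1}\ln(1/\eta)\rceil$, and let $P_Z^m$ be the $m$-th convolution power of $P_Z$. Then
$$
F_1=(F-F*P_Z^m)-(F-F*P_Z^m)*k+F*(P_Z^m-P_Z^m*k).
$$
By telescoping, the first two terms have norm at most $C_*m\eta$. Because $F$ is a d.f., the norm of the third is at most the supremum distance between the distribution functions of $P_Z^m$ and $P_Z^m*k$. The latter is a signed measure of total mass one with density bounded by $\|k\|$. By Esseen's smoothing inequality \cite[Ch.~V, \S1]{Pe}, this distance is at most an absolute constant times
$$
\int_{|s|\le1/\eta}\frac{\sigma^m(s)(1-\chi(s))}{|s|}\,ds+\eta\|k\|
\le2(1-c_*)^m\ln(1/\eta)+\eta\|k\|\le C_*\eta .
$$
This proves the bound for $F_1$.
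\end{proof}

\begin{Lemma}
Assertion (III) holds.
\end{Lemma}

\begin{proof}
Let $\Lambda=[-L,L]^p$. Then $\Prob(Y_1\notin\Lambda)\le p\gamma_n+CL^{-2}\le1/2$. Let $P_n^*$ and $P^*$ be the measures $P_n$ and $P$ conditioned on $\{Y_t\in\Lambda\}$. On $\Omega_n$, inequality \eqref{dev} also bounds $|P_n^*(A)-P^*(A)|$ for those $A\in\mathcal A$ that are contained in this event. Let $Y^*,Y^{**}$ be independent, each with the law of $Y_1$ given $Y_1\in\Lambda$. Note that
\begin{equation}\label{mom}
\E|Y^*|^2\le C(1+\gamma_nL^2)\le C .
\end{equation}

Take $b,b'\in\B_n^0$ and put $d'=b'-\beta$, $h=2\sqrt p\,L(|d|+|d'|)$. By (II), $Q(h)\le CLq$. Let $\eta_n=L^{5/2}n^{-3/4}$. We claim that, uniformly in $x$ and in affine functions $a$ with $|a|\le h$ on $\Lambda$,
\begin{multline}\label{local}
P_n^*\bigl(e(\beta)\le x+a(Y)\bigr)-P_n^*\bigl(e(\beta)\le x\bigr)\\
=\E G(x-\nu+a(Y^*))-G(x-\nu)+O(\eta_n).
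\end{multline}
Indeed, the left side is the difference of the $P_n^*$-measures of two sets of $\mathcal A$, each of probability at most $Q(h)$. Replacing $P_n^*$ by $P^*$ therefore costs $O(L\sqrt{Lq/n})=O(\eta_n)$. Integration over $\e_1$ then gives the $P^*$-mean of
$$
G(x-\nu-\alpha_1(\beta)+a(Y_1))-G(x-\nu-\alpha_1(\beta)).
$$
This expression is bounded by $Q(h)$ in modulus for every value of $\alpha_1(\beta)$. Hence replacing $\alpha_1(\beta)$ by zero costs $O(\gamma_nQ(h))=O(L^3/n)$. This proves \eqref{local}.

The first sum in $D_n(b,b')$ corresponds to $a(y)=d'^Ty$. For fixed $s$, the second corresponds to $a(y)=d^Ty+(d'-d)^TY_s$. The term $P_n^*(e(\beta)\le x)$ cancels between them. It remains to average $\psi((d'-d)^TY_s)$ over $s\in\mathcal T$, where $\psi(z)=\E G(x-\nu+d^TY^*+z)$. The function $\psi$ is monotone and varies by at most $2Q(h)$ on $[-h,h]$. Applying \eqref{dev} to the level sets, which are half-spaces, we may replace the average by the expectation with error $O(Q(h)Ln^{-1/2})=O(\eta_n)$. Thus, uniformly in $b,b'\in\B_n^0$,
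\begin{equation}\label{Dn}
D_n(b,b')=\bigl\|\E G(\cdot+d'^TY^*)-\E G(\cdot+d^TY^*+(d'-d)^TY^{**})\bigr\|+O(\eta_n).
\end{equation}

For $d=0$ the norm in \eqref{Dn} vanishes. Since $\eta_n=o(L^3n^{-3/4})$, we get $\beta\in\B_n$.

Now let $b\in\B_n$ and $d\ne0$; for $d=0$ there is nothing more to prove. Put
$$
\theta=d/|d|,\qquad Z=\theta^T(Y^*-Y^{**}),\qquad F(x)=G(|d|x).
$$
Taking $b'=\beta$ in \eqref{Dn} gives
$$
\|\E F(\cdot+Z)-F\|\le2L^3n^{-3/4}.
$$

We check the other conditions of Lemma \ref{analytic}. The characteristic function $\sigma$ of $Z$ is a squared modulus. By \eqref{mom} and $|Z|\le CL$, we have $\E|Z|^3\le CL$. The law of $Z$ is within $C(\gamma_n+L^{-2})$ in total variation of the law of the difference of two independent copies of $\theta^TU_1$. So Lemma \ref{design}(a) and Chebyshev's inequality give $\Prob(c\le|Z|\le C_2)\ge1/2$. Hence $1-\sigma(s)\ge cs^2$ for $|s|\le1/C_2$. For $|s|\ge1/C_2$, Lemma \ref{design}(b) and the same total variation bound give $1-\sigma(s)\ge c$.

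Lemma \ref{analytic} now yields $F=F_1+F_2$ with $\|F_1\|+\|F_2''\|\le Cr_n$. Since $\E U_1=0$, Taylor's formula gives
\begin{align*}
\|\E G(\cdot+d^TU_1)-G\|&=\|\E F(\cdot+\theta^TU_1)-F\|\\
&\le2\|F_1\|+\tfrac12\|F_2''\|\,\E|U_1|^2\le Cr_n .\qedhere
\end{align*}
\end{proof}

It remains to prove the second part of the theorem. Here the constants may also depend on the bounds for $G'$ and $G''$. We show that on $\Omega_n$, for large $n$, every $b$ with $|d|\le Ln^{-1/2}$ belongs to $\B_n$. First, $T(b)\le2\E Q(|d||U_1|)\le C|d|$, so $b\in\B_n^0$ by \eqref{TT}. Next, Chebyshev's inequality and subadditivity give $Q(h)\ge c\min(h,1)$. So $|d'|\le Cq$ for all $b'\in\B_n^0$, by (II). When both expectations in \eqref{Dn} are expanded by Taylor's formula, the linear terms coincide. By \eqref{mom}, $D_n(b,b')\le C(q^2+\eta_n)\le L^3n^{-3/4}$. Hence $b\in\B_n$, and the proof of Theorem \ref{main} is complete.

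\begin{proof}[Proof of Corollary \ref{cor}]
By (II), on $\Omega_n$
$$
\|\Delta(\cdot,\Pi,\hat\beta_n)-\Delta(\cdot,\Pi,\beta)\|\le p\,\E\min\{1,Cq(1+|\xi_1|)\}\to0 .
$$
Together with \eqref{new} this gives (a). In (b) we have $s_n=0$ and $|\Delta|\le p+1$. Hence $n^{1/2}\|\hat G_n-G_n\|\le(p+1)\gamma+CL^4n^{-1/4}$ on $\Omega_n$. The function $\mathcal K$ is Lipschitz, and the d.f. of $n^{1/2}\|G_n-G\|$ differs from it by $O(Ln^{-1/2})$, see \cite{KMT}. This gives (b).
\end{proof}

\section{Proofs of Theorems \ref{sym} and \ref{reg}}

For Theorem \ref{reg} put $G_0=G$. A d.f. and its measure are denoted by the same letter, and constants may now depend on the fixed laws. Let
$$
Q_0(h)=\sup_xG_0([x,x+h]),\qquad\omega_n(h)=n^{-1/2}(Q_0(h)+n^{-1/2})^{1/4},
$$
with $Q_0(\infty)=1$. As before, $Q_0(rh)\le(1+r)Q_0(h)$ and $Q_0(h)\ge c\min(h,1)$.

For an i.i.d. sample from any law $P$, and $A$ running over the Boolean combinations of a bounded number of half-spaces,
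\begin{equation}\label{weighted}
\sup_A\frac{|P_n(A)-P(A)|}{(P(A)+n^{-1/2})^{1/4}}=O_P(n^{-1/2})\quad\text{uniformly in }P .
\end{equation}
This follows from the maximal inequality for VC classes \cite[Section 13.3]{BLM}:
$$
\E\sup_{P(A)\le\pi}n^{1/2}|P_n(A)-P(A)|\le C\sqrt{\pi\ln(e/\pi)}\qquad\text{if }CL/n\le\pi\le1 .
$$
Indeed, apply it with $\pi=2^{-k}\ge n^{-1/2}/2$, and note that $\sum_k2^{-k/4}\sqrt{k+1}<\infty$.

Both theorems rest on the following deterministic lemma. Its proof is a dichotomy: either the error $h_n$ is too small to matter, or $G_0$ is forced to be smooth.

\begin{Lemma}\label{dich}
Let $n$ run through an infinite set of positive integers, and let $h_n>0$. Let $\{Z_n^-\}$, $\{Z_n^+\}$, $\{Z_n\}$ be uniformly integrable. Suppose that $\E Z_n=0$, $Z_n^-\le a_n$ and $Z_n^+\ge a_n+c$ for some numbers $a_n$ and $c>0$. Put
$$
\rho_n(x)=\E G_0(x+h_nZ_n^+)-\E G_0(x+h_nZ_n^-),
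$$
and suppose that for a constant $\Theta$
\begin{equation}\label{equi}
|\rho_n(x)-\rho_n(x')|\le\Theta\,\omega_n(|x-x'|)\qquad\text{for all }x,x' .
\end{equation}
Then $G_0$ is continuous, $Q_0(h_n)=O(n^{-1/2})$, $h_n=O(n^{-1/2})$, and
$$
\|\E G_0(\cdot+h_nZ_n)-G_0\|=o(n^{-1/2}).
$$
\end{Lemma}

\begin{proof}
The assumptions on $Z_n^\pm$ show that $\rho_n\ge0$ and that $\|\rho_n\|$ is comparable to $Q_0(h_n)$. Letting $x'\to-\infty$ in \eqref{equi} gives $\|\rho_n\|\le2\Theta n^{-1/2}$. The first three claims follow.

For the last claim we may pass to subsequences. If $n^{1/2}Q_0(h_n)\to0$, it is enough to note that the norm in question is at most $(1+\E|Z_n|)Q_0(h_n)$.

Otherwise we may assume that $n^{1/2}\|\rho_n\|\ge c_1>0$. Since $G_0$ is continuous, $Q_0(r)\to0$ as $r\to0$. By \eqref{equi}, for large $n$ we have $n^{1/2}\rho_n\ge c_1/2$ on an interval of fixed length. Hence
$$
I_n:=\int\rho_n(x)\,dx=h_n\E(Z_n^+-Z_n^-)\ge c_2n^{-1/2}.
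$$
So the probability densities $g_n=\rho_n/I_n$ are uniformly bounded, and
$$
|g_n(x)-g_n(x')|\le C(Q_0(|x-x'|)+n^{-1/2})^{1/4}.
$$
By the diagonal argument, a subsequence converges pointwise to a bounded uniformly continuous function $g$.

On the other hand, $g_n$ is the convolution of $G_0$ with the probability density $y\mapsto\Prob(h_nZ_n^-<-y\le h_nZ_n^+)/I_n$. This density concentrates at zero, because $h_n\to0$, $I_n\ge ch_n$, and the $Z_n^\pm$ are uniformly integrable. Therefore $g$ is a density of $G_0$. Finally,
$$
\E G_0(x+h_nZ_n)-G_0(x)=h_n\E\int_0^{Z_n}[g(x+h_ny)-g(x)]\,dy=o(h_n)
$$
uniformly in $x$, by the uniform integrability of $Z_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sym}]
Condition (M) holds for some $M$ and all large $n$. All bounds below are uniform in $\gamma\le\Gamma$. Put $\nu_n=\delta(\hat\beta_n)\mu$ and $\bar F(x)=F_n(x+\nu_n,\hat\beta_n)$. By Theorem \ref{main},
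$$
\bar F-G_0=(G_n-G)+n^{-1/2}(H-G_0)+\gamma_n\Delta(\cdot,\Pi,\hat\beta_n)+O_P(r_n)
$$
in the supremum norm. For any interval $J$, both $H(J)$ and $G(J)$ are at most $CQ_0(|J|)$. Hence the same bound holds for the modulus of the increment of $\Delta$ over $J$. Also $\omega_n\ge n^{-5/8}$ and $r_n=o(n^{-5/8})$. Applying \eqref{weighted} to $G_n-G$, we find that
\begin{equation}\label{barF}
|\bar F(J)-G_0(J)|\le\Theta_0\,\omega_n(|J|)\qquad\text{for all intervals }J,
\end{equation}
with probability as close to one as we wish if $\Theta_0$ and $n$ are large. We work on this event and let the constants depend on $\Theta_0$.

By \eqref{barF}, $\|\hat Q-Q_0\|\le Cn^{-1/2}$. So $\hat Q+n^{-1/2}$ and $Q_0+n^{-1/2}$ are comparable. The symmetry of $G_0$ now gives $R_n(\hat\nu_n)\le R_n(\nu_n)\le Cn^{-1/2}$. Put $s=\hat\nu_n-\nu_n$. Using \eqref{barF} again, and $G_0(s-J)=G_0(J-s)$, we obtain
\begin{equation}\label{adm}
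|G_0(J+s)-G_0(J-s)|\le C\omega_n(|J|)\qquad\text{for all intervals }J .
\end{equation}
For $s\ne0$ this implies \eqref{equi} with $h_n=|s|$ and $Z_n^\pm=\pm1$. Apply Lemma \ref{dich}, with a random sign as $Z_n$, to arbitrary sequences of nonzero solutions of \eqref{adm}. If $G_0$ has an atom, there are no such solutions for large $n$. If $G_0$ is continuous, then uniformly over all solutions
$$
Q_0(|s|)=O(n^{-1/2}),\qquad\|G_0(\cdot+s)+G_0(\cdot-s)-2G_0\|=o(n^{-1/2}).
$$

Consider the difference
$$
2\hat S_n(x)-[\bar F(x)+1-\bar F(-x)]=[\bar F(x+s)-\bar F(x)]-[\bar F(-x+s)-\bar F(-x)].
$$
It is zero if $s=0$. Otherwise $G_0$ is continuous, and by \eqref{barF} and symmetry it equals
$$
G_0(x+s)+G_0(x-s)-2G_0(x)+O(n^{-5/8})=o(n^{-1/2})
$$
uniformly in $x$. Finally, Corollary \ref{cor}(a) and $\|G-G_0\|\le n^{-1/2}$ give $\bar F=G_n+n^{-1/2}\gamma\Delta_0+o_P(n^{-1/2})$. The theorem follows.
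\end{proof}

\begin{proof}[Proof of Theorem \ref{reg}]
Let $\beta_n^*$ minimize
$$
R_n^*(b)=\sup_{J,B}\frac{|P_n(e(b)\in J,\,X\in B)-P_n(e(b)\in J)P_n(X\in B)|}{(P_n(e(b)\in J)+n^{-1/2})^{1/4}},
$$
where $J$ is an interval and $B$ a half-space. This function also takes finitely many values.

Apply \eqref{weighted} to the sample $(X_t,\e_t)$. We work on the event where the supremum is at most $\Theta_0n^{-1/2}$, and let the constants depend on $\Theta_0$. Put $\pi=P(e(b)\in J)+n^{-1/2}$. The denominator above is comparable to $\pi^{1/4}$, and replacing $P_n$ by $P$ changes the numerator by at most $Cn^{-1/2}\pi^{1/4}$. By independence, $R_n^*(\beta_n^*)\le R_n^*(\beta)\le Cn^{-1/2}$. Since $P(e(b)\in J)\le Q_0(|J|)$, we get for $b=\beta_n^*$ and all $J,B$
\begin{equation}\label{ind}
|P(e(b)\in J,\,X\in B)-P(e(b)\in J)P(X\in B)|\le C\omega_n(|J|).
\end{equation}

There is $c>0$ such that for each unit vector $\theta$ and some $a=a(\theta)$ both events $\{\theta^TX_1<a\}$ and $\{\theta^TX_1>a+c\}$ have probability greater than $c$. Indeed, each $\theta^TX_1$ is nondegenerate, these strict inequalities persist in a neighborhood of $\theta$, and the sphere is compact.

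If $\beta_n^*=\beta$, there is nothing to prove. Otherwise write $\beta_n^*-\beta=h_n\theta$ with $h_n>0$ and $|\theta|=1$. Let $Z_n^-$ and $Z_n^+$ have the law of $\theta^TX_1$ conditioned on the first and the second event respectively, and let $Z_n=\theta^T(X_1-\E X_1)$. These families are uniformly integrable in $\theta$. Inequality \eqref{ind} with $J=(x',x]$ implies \eqref{equi}. So the conclusions of Lemma \ref{dich} hold uniformly over all $b\ne\beta$ satisfying \eqref{ind}. In particular $h_n=O(n^{-1/2})$.

The difference in the theorem equals
$$
P_n\bigl(\e\le x+h_n\theta^T(X-\E X_1)\bigr)-P_n(\e\le x).
$$
The symmetric difference of these two events has probability at most $CQ_0(h_n)=O(n^{-1/2})$. Hence replacing $P_n$ by $P$ costs $O(n^{-5/8})$. What remains is $\E G_0(x+h_nZ_n)-G_0(x)$, which is $o(n^{-1/2})$ uniformly in $x$.
\end{proof}

\section{Proof of Theorem \ref{lower}}

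Throughout this section $G_n=F_n(\cdot,\beta)$, where $\beta$ is the true parameter.

\medskip
(a) Condition (M) holds for some $M$. For $|\theta|=1$ the variable $Z=\theta^TU_1$ is centered, $\E Z^2\le C$, and $\E|Z|\ge c$ by Lemma \ref{design}(a). The Paley--Zygmund inequality for its positive part gives $\Prob(Z>c_1)\ge c_1$. Hence, for $d=b-\beta$ with $0<|d|\le1$,
$$
\Prob(e_1(b)<x_0)\ge c_1G(x_0+c_1|d|)\ge c|d|^a .
$$
By \eqref{dev}, on $\Omega_n$ we have $F_n(x_0-,b)\ge c|d|^a/2-CL^2/n$ for all such $b$. But $G_n(x_0-)=0$. It remains to take $b=\tilde\beta_n$.

\medskip
(b) Take $\beta$ in the open set and put $\beta'=\beta+n^{-1/2}(1,0,\dots,0)^T$. Gaussian autoregression is locally asymptotically normal, so the laws of the data under $\beta$ and $\beta'$ are mutually contiguous. If the estimators $G_n^*$ existed, then under $\beta$ both $F_n(0,\beta)$ and $F_n(0,\beta')$ would equal $G_n^*(0)+o_P(n^{-3/4})$. However, under $\beta$,
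$$
n^{3/4}[F_n(0,\beta')-F_n(0,\beta)]=n^{-1/4}\sum_{t=1}^n[I(\e_t\le n^{-1/2}u_{t-1})-I(\e_t\le0)].
$$
Given the past, the $t$-th bracket has mean $\pi_t=G(n^{-1/2}u_{t-1})-1/2$ and variance $|\pi_t|(1-|\pi_t|)$. By Taylor's formula, $\sum_t\pi_t=O_P(1)$, and by the ergodic theorem
$$
n^{-1/2}\sum_{t=1}^n|\pi_t|(1-|\pi_t|)\to G'(0)\,\E|u_0|>0
$$
in probability. The martingale central limit theorem gives a nondegenerate normal limit. This is a contradiction.

\medskip
(c) Let $f(x)=\cos^2(\pi x/2)I(|x|\le1)$ and
$$
f_n(x)=\frac n2\bigl[f(n(x-1))+f(n(x+1))\bigr],\qquad b=\kappa n^{-3/2},
$$
where $\kappa>0$ is a small constant. Define symmetric probability densities
$$
g_0(x)=\frac{f_n(x)}{N_0}\cos^2\frac{\pi x}{2b},\qquad g_1(x)=\frac{f_n(x)}{N_1}\sin^2\frac{\pi x}{2b}.
$$
Integration by parts shows that the normalizing constants satisfy $N_i=1/2+O(nb)$. Model 0 has coefficient $0$ and innovation density $g_0$. Model 1 has coefficient $b$ and innovation density $g_1$.

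For large $n$, in both models $v_t$ lies within $2/n$ of $\pm1$. For such a value $v$,
$$
\Bigl|\sin\frac{\pi(x-bv)}{2b}\Bigr|=\Bigl|\cos\frac{\pi x}{2b}\Bigr|+O(1/n),\qquad
\bigl\|\sqrt{f_n(\cdot-bv)}-\sqrt{f_n}\bigr\|_{L^2}\le Cnb .
$$
So, for large $n$, the Hellinger distance between the transition densities $g_0$ and $g_1(\cdot-bv)$ is at most $C\kappa n^{-1/2}$, with an absolute constant $C$. By convexity, the same is true of the two laws of $v_0$. The Hellinger affinity between the two laws of $(v_0,\dots,v_n)$ is therefore at least $(1-C\kappa^2/n)^{n+1}$. Fix $\kappa$ so small that their total variation distance is at most $1/2$ for large $n$.

Let $J$ be an interval of length $b$ centered at a multiple of $2b$ nearest to $1$. Within distance $2b$ of $J$ we have $g_0(x)=(1+o(1))\,n\cos^2(\pi x/(2b))$. Since $b\e_0=\pm b(1+O(1/n))$, in model 0
$$
\Prob(\e_1\in J)=nb\Bigl(\frac12+\frac1\pi+o(1)\Bigr),\qquad
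\Prob(\e_1-b\e_0\in J)=nb\Bigl(\frac12-\frac1\pi+o(1)\Bigr).
$$
The corresponding frequencies are averages of 1-dependent indicators, and their variances are $O(n^{-3/2})$. As $nb=\kappa n^{-1/2}$, in model 0
\begin{equation}\label{far}
\|F_n(\cdot,0)-F_n(\cdot,b)\|\ge\kappa n^{-1/2}/4
\end{equation}
with probability tending to one.

Suppose that the estimators $G_n^*$ exist. The event $\|G_n^*-F_n(\cdot,b)\|<\kappa n^{-1/2}/8$ has probability tending to one in model 1, and hence probability at least $1/2-o(1)$ in model 0. The event $\|G_n^*-F_n(\cdot,0)\|<\kappa n^{-1/2}/8$ has probability tending to one in model 0. These two events cannot occur together with \eqref{far}. This contradiction completes the proof of Theorem \ref{lower}.

\begin{thebibliography}{99}

\bibitem{B82} M.~V.~Boldin, Estimation of the distribution of noise in an autoregression scheme, Theory Probab. Appl. 27 (4), 866--871 (1983).

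\bibitem{B83} M.~V.~Boldin, Testing hypotheses in autoregression schemes by the Kolmogorov and $\omega^2$ criteria, Dokl. Akad. Nauk SSSR 273 (1), 19--22 (1983).

\bibitem{B19} M.~V.~Boldin, On the power of Pearson's test under local alternatives in autoregression with outliers, Math. Methods Statist. 28 (1), 57--65 (2019).

\bibitem{B21} M.~V.~Boldin, On stochastic expansions of empirical distribution function of residuals in autoregression schemes, arXiv:2108.05903 (2021).

\bibitem{BP} M.~V.~Boldin and M.~N.~Petriev, On the empirical distribution function of residuals in autoregression with outliers and Pearson's chi-square type tests, Math. Methods Statist. 27 (4), 294--311 (2018).

\bibitem{BBL} S.~Boucheron, O.~Bousquet and G.~Lugosi, Theory of classification: a survey of some recent advances, ESAIM Probab. Stat. 9, 323--375 (2005).

\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart, Concentration Inequalities (Oxford Univ. Press, Oxford, 2013).

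\bibitem{CV} S.~Compton and G.~Valiant, Attainability of two-point testing rates for finite-sample location estimation, arXiv:2502.05730 (2025).

\bibitem{DNS} H.~Drees, N.~Neumeyer and L.~Selk, Hypotheses tests in boundary regression models, arXiv:1408.3979.

\bibitem{KMT} J.~Koml\'os, P.~Major and G.~Tusn\'ady, An approximation of partial sums of independent RV's and the sample DF.~I, Z. Wahrsch. Verw. Gebiete 32, 111--131 (1975).

\bibitem{K} H.~L.~Koul, Weighted Empirical Processes in Dynamic Nonlinear Models, 2nd ed. (Springer, New York, 2002).

\bibitem{Ma} C.~F.~Manski, Closest empirical distribution estimation, Econometrica 51, 305--319 (1983).

\bibitem{MY} R.~D.~Martin and V.~J.~Yohai, Influence functionals for time series, Ann. Statist. 14, 781--818 (1986).

\bibitem{Pe} V.~V.~Petrov, Sums of Independent Random Variables (Springer, Berlin, 1975).

\bibitem{Sh} H.~S.~Shapiro, A Tauberian theorem related to approximation theory, Acta Math. 120, 279--292 (1968).

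\bibitem{WLCY} J.~Wang, R.~Liu, F.~Cheng and L.~Yang, Oracally efficient estimation of autoregressive error distribution with simultaneous confidence band, arXiv:1405.6044 (2014).

\bibitem{WG} Q.~Wang and C.~Gao, Instance-optimal adaptive location estimation via multiscale mid-summaries, arXiv:2609.20749 (2026).

\end{thebibliography}

\end{document}
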